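\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}

\title{An Adjustment Function Approach to Cyclic Equilibria\\ in General-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we decide whether value iteration typically reaches a cyclic equilibrium in general-sum Markov games. Zinkevich, Greenwald and Littman (2005) observed that it does so in nearly all of their randomly generated games, and proved convergence for a class of two-state games. We show that the answer depends on whether the players take turns. Take a turn-taking game with any number of players whose discount factor and transition probabilities are algebraic numbers. For almost every reward function, finitely many cycles attract value iteration from all initial values, and the policies eventually produced form an exact pure cyclic equilibrium. The proof uses a fixed-order tie-break and occupancy matrices that resemble the adjustment functions of backward policy iteration, a method for time-inconsistent problems. It needs no transversality condition. Under simultaneous moves the statement is false. For every discount factor, there is an open set of two-player, two-state games in almost all of which each stage has a unique correlated equilibrium and value iteration approaches no cycle.
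\end{abstract}

\section{Introduction}

Value iteration (VI) underlies much of planning and reinforcement learning. It solves a problem with $n+1$ periods to go from the solution with $n$ periods to go. In discounted single-agent and zero-sum problems it converges to the infinite-horizon value \citep{Shapley1953}. Multi-agent methods such as Nash Q-learning \citep{Hu2003} and correlated Q-learning \citep{Greenwald2003} use the same recursion in general-sum games, with an equilibrium computation in place of maximization. Each iterate is still an equilibrium payoff of a finite-horizon game, but the iterates need not converge \citep{Kearns2000}. Computing a stationary equilibrium by other means is PPAD-complete, even for two players who take turns \citep{Daskalakis2023,Hansen2025}.

\citet{Zinkevich2005} proposed another reading of the output. If the iterates approach a cycle, then the policies along the cycle can be repeated forever, and they form a non-stationary equilibrium, called a \emph{cyclic equilibrium}. These authors proved that VI behaves in this way on a class of two-state games. They also reported that it does so in nearly all games drawn from a random distribution. This leaves a basic question: \emph{does VI converge to a cyclic equilibrium in almost every Markov game?} To our knowledge, it has been answered neither for turn-taking games nor for simultaneous moves.

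The obstacle is familiar from time-inconsistent (TIC) control. When the player to move is indifferent between two actions, the other players usually are not. An arbitrarily small change of continuation values may therefore change their payoffs by a fixed amount. \citet{Lesmana2021} meet this effect in the game between the successive selves of a TIC agent. Their backward policy iteration (BPI) tracks it with \emph{adjustment functions}, adapted from \citet{Bjork2014}, which obey linear recursions once the later policies are fixed. They control it with a \emph{consistent tie-break}, and they prove termination by comparing two backward sweeps at the first place where the sweeps part. Their horizon is fixed and finite.

In this paper, we meet the same effect and let the horizon grow. Our adjustment function records the discounted use of each state-action pair. It separates ties that matter to somebody from ties that matter to nobody. Ties of the first kind turn out to be rare, so a fixed-order tie-break reconstructs a long sweep from a short list of corrections. Ties of the second kind may be frequent, and we control the comparisons close to them by an arithmetic argument.

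Our main contribution is an answer in two parts. For turn-taking games with an algebraic discount factor and algebraic transition probabilities, the answer is yes for almost all rewards (Theorem~\ref{thm:main}). This includes every game with deterministic transitions and a rational discount factor. For simultaneous moves, the answer is no at every discount factor, whichever equilibrium selection rule is used (Theorem~\ref{thm:chaos}).

Section~\ref{sec:prelim} formulates the question and reviews related works. Section~\ref{sec:turn} treats turn-taking games, first through policy evaluation and then through policy improvement. Section~\ref{sec:example} constructs the simultaneous-move counterexample. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

This section defines VI and cyclic equilibria, and then places our results among earlier ones.

\subsection{Markov Games and Value Iteration}

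A Markov game has players $1,\dots,N$, a set $S$ of $d$ states, and a finite action set for each player in each state. Let $E$ be the set of pairs $(s,a)$, where $a$ is a joint action at $s$. The transition probabilities form a stochastic matrix $P\in\R^{E\times S}$. The rewards form a matrix $r\in\R^{E\times N}$, whose column $r^i$ belongs to player $i$. The discount factor is $\gamma\in(0,1)$. ``Almost every'' reward refers to Lebesgue measure on $\R^{E\times N}$.

For any matrix, $\|\cdot\|$ denotes the largest $\ell_1$-norm of a row. This norm is submultiplicative. We write
\[
H\doteq\frac1{1-\gamma},\qquad \lambda\doteq\sqrt\gamma,\qquad R\doteq\|r\|.
\]
A \emph{policy} $\pi$ assigns to each state a distribution over its joint actions. We represent it by the stochastic matrix $\Pi_\pi\in\R^{S\times E}$. For continuation values $V\in\R^{S\times N}$, set
\[
Q(V)\doteq r+\gamma PV,\qquad F_\pi(V)\doteq\Pi_\pi Q(V).
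\]
Each $F_\pi$ is a $\gamma$-contraction.

\begin{definition}[Runs of VI]
A policy $\pi$ is \emph{greedy} for $V$ if, at every state $s$, it prescribes a correlated equilibrium of the one-shot game with payoffs $Q(V)(s,\cdot)$. A \emph{run} is a sequence $(V_n,\pi_n)_{n\ge0}$ such that $\pi_n$ is greedy for $V_n$ and $V_{n+1}=F_{\pi_n}(V_n)$.
\end{definition}

The index $n$ counts periods to go, so a run is a backward sweep. The definition covers all rules for selecting a Nash or correlated equilibrium.

\subsection{Cyclic Notion of Equilibrium}

\begin{definition}[Cyclic Equilibrium]
Policies $(\pi_0,\dots,\pi_{p-1})$ form a \emph{cyclic equilibrium} if there are $z_0,\dots,z_p$ with $z_p=z_0$ such that, for each $j<p$, the policy $\pi_j$ is greedy for $z_j$ and $z_{j+1}=F_{\pi_j}(z_j)$. A run \emph{converges to a cycle} if $V_n-z_n\to0$ for some periodic sequence $(z_n)$.
\end{definition}

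If the players use $\pi_{p-1},\dots,\pi_0$ in this order and repeat forever, their continuation values are the $z_j$. By the one-shot deviation principle, no player gains by deviating after any history. In particular, a pure cyclic equilibrium is a subgame perfect equilibrium in periodic Markov strategies.

\subsection{Related Works on Cyclic Behaviour}

Table~\ref{tab:cases} summarizes the known cases and the new ones. The works closest to our methods come from dynamical systems and fall into two groups.

\begin{table}[ht]
\centering\small
\caption{Long-run behaviour of value iteration.}\label{tab:cases}
\begin{tabular}{p{0.31\linewidth}|p{0.34\linewidth}|p{0.24\linewidth}}
\hline\hline
Games & Behaviour & Reference\\ \hline
Two-player zero-sum & Fixed point & \citet{Shapley1953}\\
A two-state turn-taking class & Cycle & \citet{Zinkevich2005}\\
Turn-taking, $\gamma P$ algebraic & Cycle for almost all rewards & Theorem~\ref{thm:main}\\
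Simultaneous moves & No cycle for almost all rewards in an open set & Theorem~\ref{thm:chaos}\\
\hline\hline
\end{tabular}
\end{table}

\paragraph{Piecewise Contractions.}
In a turn-taking game, VI iterates a discontinuous piecewise affine contraction. Such maps can have positive entropy \citep{Kruglikov2006}. Asymptotic periodicity for almost all parameters is known for families in the plane \citep{Bruin2009} and on the interval \citep{Nogueira2018}. \citet{Chazelle2018} proves it for irreducible Markov influence systems by shifting the discontinuities. \citet{Gaivao2024} prove it in any dimension under an entropy hypothesis and a transversality hypothesis. We owe to this literature the plan of counting itineraries and then discarding a small set of parameters for each. Eliminating the state from many tie equations, with determinant bounds and geometrically growing time windows, appears in \citet[Lemma 3.3]{Chazelle2018}.

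Transversality means that a change of parameter moves an orbit relative to the discontinuities. In a game, a change of rewards moves both, and the two effects can cancel exactly (Remark~\ref{rem:vanish}). Lemmas~\ref{lem:gap}, \ref{lem:near} and \ref{lem:stable} are designed to work in the presence of this cancellation.

\paragraph{Robust Chaos.}
Our counterexample is a discounted version of a quitting game \citep{Solan2001}. It reduces to a perturbed skew tent map, and such maps are known to be robustly chaotic \citep{Banerjee1998}. What is new is that the map arises from the unique stage equilibria of a game. We also use the equivalence between reward shaping and a change of initial values, due to \citet{Wiewiora2003}.

\section{Turn-Taking Framework}\label{sec:turn}

In a \emph{turn-taking} game, only one player $i(s)$ has a choice at state $s$. Throughout this section policies are pure, and $\mathcal D$ denotes the finite set of pure policies. Thus $\pi$ is greedy for $V$ when each $\pi(s)$ maximizes the $i(s)$-th entry of $Q(V)(s,\cdot)$. Ties may be broken in any way. Remark~\ref{rem:mixed} deals with randomized selection.

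\begin{assumption}\label{ass:alg}
The entries of $\gamma P$ are algebraic numbers. We write $\K$ for the number field that they generate.
\end{assumption}

We first study evaluation along an arbitrary sequence of policies. Greediness and the rewards enter only afterwards.

\subsection{Policy Evaluation}

\begin{definition}[Adjustment Functions]
For $M\in\R^{S\times E}$, let $G_\pi(M)\doteq\Pi_\pi(I+\gamma PM)$. For a two-sided sequence $\omega=(\pi_n)_{n\in\Z}\in\mathcal D^{\Z}$, define
\[
M_n(\omega)\doteq\lim_{k\to\infty}G_{\pi_{n-1}}\circ\dots\circ G_{\pi_{n-k}}(0).
\]
\end{definition}

Row $s$ of $M_n$ lists the expected discounted number of uses of each pair in $E$, when play starts at $s$ and follows $\pi_{n-1},\pi_{n-2},\dots$. Each $G_\pi$ is a $\gamma$-contraction that preserves the ball $\|M\|\le H$. Hence the limit exists, lies in this ball, and is continuous in $\omega$ for the product topology. With $\sigma$ denoting the shift, we have
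\[
M_{n+1}=G_{\pi_n}(M_n),\qquad M_n(\omega)=M_0(\sigma^n\omega),\qquad F_\pi(Mr)=G_\pi(M)r.
\]

\begin{definition}[Comparisons]
A \emph{comparison} is a triple $c=(s,a,b)$, where $a\ne b$ are actions at $s$. Its mover is $i(c)\doteq i(s)$. Let $\ell_c\in\R^{1\times E}$ have entry $1$ at $(s,a)$, entry $-1$ at $(s,b)$, and zeros elsewhere. The \emph{adjustment difference} of $c$ is
\[
D_c(M)\doteq\ell_c(I+\gamma PM).
\]
\end{definition}

At $V=Mr$, the row $D_c(M)r=\ell_cQ(V)$ is the advantage of $a$ over $b$ for all players. The mover is indifferent when $D_c(M)r^{i(c)}=0$. If $D_c(M)=0$, everybody is indifferent, whatever the rewards. We note that
\begin{equation}\label{eq:Dbounds}
\|D_c(M)-D_c(M')\|\le2\|M-M'\|,\qquad \|D_c(M)\|\le2H\ \text{ if }\|M\|\le H.
\end{equation}

\begin{remark}[Vanishing adjustment differences]\label{rem:vanish}
Let $x\approx0.819$ solve $x^3+x^4=1$, and let $\gamma=0.99$. Consider one decision state with actions $j\in\{0,1,2\}$. With probability $x\gamma^{-4-j}$, action $j$ enters a corridor that returns to the decision state after $4+j$ periods. Otherwise it leads to an absorbing state. The $k$-th return then has discounted weight $x^k$.

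Suppose that action $1$ will be played in periods $12$ and $17$, action $2$ in periods $9$, $22$ and $28$, and action $0$ in all other future periods. Choosing $0$ in period $0$ gives actions $1$ and $2$ the weights $x^3+x^4$ and $x^5+x^6$. Choosing $1$ gives them the weights $1$ and $x^2$. These agree, and they determine all remaining weights. So $D_c=0$, and no change of rewards breaks this tie.
\end{remark}

\begin{proposition}[Adjustment Recursion]\label{prop:rec}
Fix $\omega$ and $n$. For each comparison $c$ and each $k\ge0$, there are row vectors $\alpha_{c,k}\in\K^{S}$ and $\beta_{c,k}\in\K^{E}$ such that
\begin{equation}\label{eq:rec}
D_c(M_{n+k})=\alpha_{c,k}M_n+\beta_{c,k},\qquad\|\alpha_{c,k}\|\le2\gamma^k.
\end{equation}
Moreover, there is $C_0\ge1$, depending only on $\gamma P$, with the following property. Let $t\ge1$, and form a square matrix of order at most $d+1$ from entries of the vectors $\alpha_{c,k},\beta_{c,k}$ with $k\le t$. Then its determinant is either zero or at least $e^{-C_0t}$ in absolute value.
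\end{proposition}

\begin{proof}
Unrolling the recursion gives \eqref{eq:rec} with
\[
\alpha_{c,k}=\ell_c\,\gamma P\,(\Pi_{\pi_{n+k-1}}\gamma P)\cdots(\Pi_{\pi_n}\gamma P),\qquad
\beta_{c,k}=D_c\big(G_{\pi_{n+k-1}}\circ\dots\circ G_{\pi_n}(0)\big).
\]
We may take $t$ to be an integer. For $k\le t$, each of these vectors is a sum of at most $t+1$ terms. Each term is $\ell_c$ times a product of matrices $\Pi_\pi$ and at most $t+1$ copies of $\gamma P$.

Choose an integer $q\ge1$ such that the entries of $q\gamma P$ are algebraic integers. Let $h_0\ge1$ bound the norm of the image of $\gamma P$ under every embedding of $\K$ into $\mathbb C$. After multiplication by $q^{t+1}$, every entry of our matrix is an algebraic integer whose conjugates are at most $2(t+1)(qh_0)^{t+1}$ in modulus. If the order is $m$, then $q^{m(t+1)}$ times the determinant is an algebraic integer of $\K$ whose conjugates are $e^{O(t)}$. If it is nonzero, the product of its conjugates is a nonzero integer. This gives the lower bound.
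\end{proof}

The next lemma is our substitute for transversality. On a suitable window, every adjustment difference either stays well above the scale $\lambda^n$ or decays at rate $\gamma$.

\begin{lemma}[Scale Gap]\label{lem:gap}
For each $\theta\in(0,1)$ there are $\delta>0$ and $n_0$ with the following property. For every $\omega$ and every $n\ge n_0$, there is an integer $T\in[\delta n,n/2]$ such that, for all $c$ and all $0\le k\le T$,
\begin{equation}\label{eq:gap}
\text{either}\quad\|D_c(M_{n+k})\|>\lambda^ne^{T}\qquad\text{or}\quad\|D_c(M_{n+k})\|\le\lambda^ne^{\theta T}\gamma^k.
\end{equation}
\end{lemma}

\begin{proof}
Put $C_1\doteq C_0+1+\log(d2^d)$ and fix an integer $L\ge C_1/\theta$. Choose $\delta>0$ with
\[
2L^{d+1}\delta\le\min\Big\{\frac12,\ \frac{\log(1/\lambda)}{2C_0+2}\Big\}.
\]
Let $n$ be so large that $\delta n\ge1$ and $2^{d+1}\lambda^{n/2}<1$. Define
\begin{align*}
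\mathcal A(t)&\doteq\{(c,k):0\le k\le t,\ \|D_c(M_{n+k})\|\le\lambda^ne^t\},\\
W(t)&\doteq\operatorname{span}\{\alpha_{c,k}:(c,k)\in\mathcal A(t)\}\subseteq\R^S.
\end{align*}
The spaces $W(t)$ increase with $t$. Among the $d+2$ numbers $L^j\lceil\delta n\rceil$, $0\le j\le d+1$, there are therefore two consecutive ones, $t$ and $T=Lt$, with $W(t)=W(T)$. By the choice of $\delta$,
\begin{equation}\label{eq:Tsize}
\delta n\le T\le n/2,\qquad e^{(C_0+1)T}\le\lambda^{-n/2}.
\end{equation}

Choose members of $\mathcal A(t)$ whose vectors $\alpha_1,\dots,\alpha_m$ form a basis of $W(t)$. Write $\beta_j$ and $D_j=\alpha_jM_n+\beta_j$ for the corresponding vectors. Choose $m$ coordinates on which the $\alpha_j$ form an invertible matrix $X$, with $\det X\doteq1$ if $m=0$. A determinant is bounded by the product of the $\ell_1$-norms of its rows. Together with Proposition~\ref{prop:rec}, this gives $e^{-C_0t}\le|\det X|\le2^d$.

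Suppose that the first alternative in \eqref{eq:gap} fails for $(c,k)$, so that $(c,k)\in\mathcal A(T)$. Then $\alpha_{c,k}=\sum_ju_j\alpha_j$, and Cramer's rule gives $|u_j|\le2^d\gamma^ke^{C_0t}$. Hence
\begin{equation}\label{eq:comb}
\Big\|\sum_ju_jD_j\Big\|\le\lambda^ne^{C_1t}\gamma^k\le\lambda^ne^{\theta T}\gamma^k.
\end{equation}
It remains to show that the residual
\[
\xi\doteq D_c(M_{n+k})-\sum_ju_jD_j=\beta_{c,k}-\sum_ju_j\beta_j
\]
is zero. We have $\|\xi\|\le2\lambda^ne^T$. Fix $(s,a)\in E$. Add to $X$ a row holding the chosen coordinates of $\alpha_{c,k}$, and then a column holding the $(s,a)$-entries of $\beta_1,\dots,\beta_m,\beta_{c,k}$. By row reduction, the new determinant equals $\xi(s,a)\det X$. Its absolute value is at most $2^{d+1}\lambda^ne^T$, which is less than $e^{-C_0T}$ by \eqref{eq:Tsize}. By Proposition~\ref{prop:rec} it vanishes. Thus $\xi=0$, and \eqref{eq:comb} is the second alternative.
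\end{proof}

\subsection{Policy Improvement}

We now impose greediness. The analysis of BPI compares two sweeps where they have the same continuation. We need the version in which the continuations are only close.

\begin{lemma}[Comparison of Two Sweeps]\label{lem:two}
Let $\pi$ be greedy for $V$, let $\pi'$ be greedy for $V'$, and put $\rho\doteq\|V'-V\|$. Then
\[
\|F_{\pi'}(V')-F_\pi(V)\|\le\gamma\rho+\max\big\{\|\ell_cQ(V)\|:\ |\ell_cQ(V)^{i(c)}|\le2\rho\big\},
\]
where the superscript selects a column and an empty maximum is zero.
\end{lemma}

\begin{proof}
We have $\|F_{\pi'}(V')-F_{\pi'}(V)\|\le\gamma\rho$. Row $s$ of $F_\pi(V)-F_{\pi'}(V)$ is zero if $\pi(s)=\pi'(s)$. Otherwise it equals $\ell_cQ(V)$ for $c=(s,\pi(s),\pi'(s))$. In that case greediness gives $\ell_cQ(V)^{i(c)}\ge0\ge\ell_cQ(V')^{i(c)}$, and these two numbers differ by at most $2\rho$.
\end{proof}

Let $\Omega_r$ be the set of $\omega\in\mathcal D^{\Z}$ such that $\pi_n$ is greedy for $M_n(\omega)r$ for all $n\in\Z$. This set is compact and shift-invariant. We use three standard facts about a homeomorphism of a nonempty compact metric space \citep{Walters1982}. It has an ergodic invariant probability measure $\nu$. Almost every forward orbit visits a given Borel set $U$ with frequency $\nu(U)$. Almost every point is recurrent, that is, a limit point of its own forward orbit.

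\subsubsection{Exact Ties}

Call $r$ \emph{independent} if, for each $i$, the entries of $r^i$ are linearly independent over $\K$. Since $\K$ is countable, almost every $r$ is independent.

\begin{lemma}\label{lem:exact}
Let $r$ be independent and let $\nu$ be an ergodic measure on $\Omega_r$. Then, for $\nu$-almost every $\omega$ and every $c$,
\[
D_c(M_0)r^{i(c)}=0\ \Rightarrow\ D_c(M_0)=0.
\]
\end{lemma}

\begin{proof}
Suppose not. Then there are $c$, $\varepsilon>0$, a sequence $\omega$ and an infinite set $J$ of positive integers such that
\[
D_c(M_k)r^{i(c)}=0\quad\text{and}\quad\|D_c(M_k)\|\ge\varepsilon\qquad\text{for all }k\in J.
\]
Apply \eqref{eq:rec} with $n=0$. Choose $k_1,\dots,k_m\in J$ such that the $\alpha_{c,k_j}$ form a basis of the span of $\{\alpha_{c,k}:k\in J\}$. Write $\alpha_{c,k}=\sum_ju_{k,j}\alpha_{c,k_j}$ for $k\in J$. The coefficients lie in $\K$, and they tend to zero because $\alpha_{c,k}\to0$. The vector
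\[
D_c(M_k)-\sum_ju_{k,j}D_c(M_{k_j})=\beta_{c,k}-\sum_ju_{k,j}\beta_{c,k_j}
\]
has entries in $\K$ and annihilates $r^{i(c)}$, so it is zero. Hence $D_c(M_k)\to0$ along $J$, a contradiction.
\end{proof}

\subsubsection{Near Ties and the Consistent Tie-Break}

We next show that a near tie for the mover is a near tie for everybody, up to a slowly growing factor. We cannot afford to count policy sequences, since a positive fraction of the steps may involve ties with $D_c=0$. A consistent tie-break lets us count adjustment functions instead.

\begin{lemma}\label{lem:near}
Almost every $r$ has the following property. Let $\nu$ be an ergodic measure on $\Omega_r$ and let $\eta>0$. Then, for $\nu$-almost every $\omega$, all large $n$ and all $c$,
\begin{equation}\label{eq:near}
\|D_c(M_n)\|\le e^{\eta n}\big(|D_c(M_n)r^{i(c)}|+\gamma^n\big).
\end{equation}
\end{lemma}

\begin{proof}
(\emph{Candidates.}) Fix an order on each action set. For a rational reward matrix $\tilde r$, let $\phi_{\tilde r}(M)$ be the policy that chooses at each $s$ the first action $a$ maximizing $\big((I+\gamma PM)\tilde r^{i(s)}\big)(s,a)$. This is our consistent tie-break.

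For rational $\kappa\in(0,1/2)$, let $\mathcal M_n(\tilde r,\kappa)$ be the set of all matrices $\tilde M_n$ obtained from
\[
\tilde M_0=0,\qquad\tilde M_{k+1}=G_{\tilde\pi_k}(\tilde M_k),
\]
where $\tilde\pi_k=\phi_{\tilde r}(\tilde M_k)$ for all but at most $\kappa n$ indices $k<n$. The exceptional indices and the policies used there determine $\tilde M_n$. Therefore
\[
|\mathcal M_n(\tilde r,\kappa)|\le\sum_{j\le\kappa n}\binom nj|\mathcal D|^j\le e^{h(\kappa)n},
\]
where $h(\kappa)\doteq-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)+\kappa\log|\mathcal D|$ is positive and tends to zero with $\kappa$.

(\emph{Discarding rewards.}) Fix a bounded cube of rewards and a row vector $D\ne0$. Some entry of $D$ is at least $\|D\|/|E|$ in absolute value. Integrating in that coordinate shows that the rewards in the cube with $|Dr^i|<t\|D\|$ have measure $O(t)$, uniformly in $D$. The sets $\mathcal M_n(\tilde r,\kappa)$ do not depend on $r$. We take $t=e^{-2h(\kappa)n}$ and apply the Borel--Cantelli lemma. For almost every $r$, for each of the countably many pairs $(\tilde r,\kappa)$, and for all large $n$, we obtain
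\begin{equation}\label{eq:BC}
\|D_c(\tilde M)\|\le e^{2h(\kappa)n}\,|D_c(\tilde M)r^{i(c)}|\qquad\text{for all }c\text{ and all }\tilde M\in\mathcal M_n(\tilde r,\kappa).
\end{equation}
Fix an independent $r$ with this property.

(\emph{Reconstruction.}) Given $\nu$ and $\eta$, choose $\kappa$ with $2h(\kappa)<\eta$. Let
\[
U_\varepsilon\doteq\{\omega:\ D_c(M_0)\ne0\text{ and }|D_c(M_0)r^{i(c)}|\le\varepsilon\text{ for some }c\}.
\]
By Lemma~\ref{lem:exact}, these sets decrease to a $\nu$-null set as $\varepsilon\downarrow0$. Choose $\varepsilon$ with $\nu(U_\varepsilon)<\kappa/2$. For $\nu$-almost every $\omega$ and all large $n$, at most $\kappa n/2$ indices $0\le k<n$ satisfy $\sigma^k\omega\in U_\varepsilon$. Fix such an $\omega$. Choose a rational $\tilde r$ and an integer $k_0$ with
\[
2H\|r-\tilde r\|+2HR\gamma^{k_0}<\varepsilon.
\]
Set $\tilde\pi_k=\pi_k$ if $k<k_0$ or $\sigma^k\omega\in U_\varepsilon$, and $\tilde\pi_k=\phi_{\tilde r}(\tilde M_k)$ otherwise. Then $\tilde M_n\in\mathcal M_n(\tilde r,\kappa)$ for large $n$. We claim that
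\begin{equation}\label{eq:track}
\|\tilde M_k-M_k\|\le H\gamma^k\qquad\text{for all }k\ge0.
\end{equation}
This holds for $k=0$. Assume it for $k$, and suppose that $\tilde\pi_k(s)\ne\pi_k(s)$. Then $k\ge k_0$ and $\sigma^k\omega\notin U_\varepsilon$. For $c=(s,\pi_k(s),\tilde\pi_k(s))$ we have
\[
D_c(M_k)r^{i(c)}\ \ge\ 0\ \ge\ D_c(\tilde M_k)\tilde r^{i(c)}.
\]
By \eqref{eq:Dbounds}, the outer terms differ by at most $2H\gamma^kR+2H\|r-\tilde r\|<\varepsilon$. Since $\sigma^k\omega\notin U_\varepsilon$, this forces $D_c(M_k)=0$. So the two actions give the same row of $I+\gamma PM_k$. It follows that $G_{\tilde\pi_k}(M_k)=M_{k+1}$, and contraction yields \eqref{eq:track} for $k+1$.

Combining \eqref{eq:Dbounds}, \eqref{eq:BC} and \eqref{eq:track}, we get
\[
\|D_c(M_n)\|\le2H\gamma^n+e^{2h(\kappa)n}\big(|D_c(M_n)r^{i(c)}|+2HR\gamma^n\big).
\]
This implies \eqref{eq:near} for large $n$.
\end{proof}

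\subsubsection{Convergence to a Cyclic Equilibrium}

Inequality \eqref{eq:near} still allows each near tie to magnify an error. The scale gap prevents these magnifications from accumulating. From now on we fix
\[
\theta\doteq\tfrac14\min\{1,\log(1/\gamma)\},
\]
take $\delta$ from Lemma~\ref{lem:gap}, and put $\eta\doteq\delta/4$.

\begin{lemma}[Stability]\label{lem:stable}
Let $\omega\in\Omega_r$ satisfy \eqref{eq:near} for all large $n$, and put $z_n\doteq M_n(\omega)r$. There is $n_1$ such that every run $(V_n)_{n\ge n_1}$ with $\|V_{n_1}-z_{n_1}\|\le\lambda^{n_1}$ satisfies $\|V_n-z_n\|\le\lambda^{n/2}$ for all $n\ge n_1$.
\end{lemma}

\begin{proof}
Choose $n_1\ge n_0$ so large that, for all $n\ge n_1$ and $T\ge\delta n$, inequality \eqref{eq:near} holds and
\begin{equation}\label{eq:large}
\lambda^n<\tfrac12,\qquad1+TRe^{\theta T}/\gamma\le\tfrac14e^{2\theta T}.
\end{equation}
Suppose that $\|V_n-z_n\|\le\lambda^n$ for some $n\ge n_1$, and take $T$ from Lemma~\ref{lem:gap}. We show by induction that
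\begin{equation}\label{eq:env}
\|V_{n+k}-z_{n+k}\|\le b_k\doteq\lambda^n\gamma^k\big(1+kRe^{\theta T}/\gamma\big),\qquad0\le k\le T.
\end{equation}
By \eqref{eq:large}, we have $b_k\le\frac14\lambda^n\gamma^ke^{2\theta T}\le\frac14\lambda^ne^{T/2}$.

(\emph{Base step.}) The case $k=0$ is our supposition.

(\emph{Inductive step.}) Assume \eqref{eq:env} for some $k<T$. If $c$ satisfies the first alternative of \eqref{eq:gap}, then \eqref{eq:near} and $\eta(n+k)\le2\eta n\le T/2$ give
\[
|D_c(M_{n+k})r^{i(c)}|\ge\lambda^ne^{T/2}-\gamma^n>\tfrac12\lambda^ne^{T/2}\ge2b_k.
\]
Such a $c$ does not enter the maximum in Lemma~\ref{lem:two}, applied with $V=z_{n+k}$ and $V'=V_{n+k}$. Every other $c$ satisfies
\[
\|\ell_cQ(z_{n+k})\|=\|D_c(M_{n+k})r\|\le R\lambda^ne^{\theta T}\gamma^k.
\]
The next error is therefore at most $\gamma b_k+R\lambda^ne^{\theta T}\gamma^k=b_{k+1}$. This proves \eqref{eq:env}.

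Since $e^{2\theta T}\le\lambda^{-T}$ and $T\le n/2$, we have $b_k\le\lambda^{n+2k-T}\le\lambda^{(n+k)/2}$ for $k\le T$. We also have $b_T\le\lambda^{n+T}$, so the argument can be repeated from $n+T$. Starting at $n_1$, these windows cover all later indices.
\end{proof}

We can now state the main result of this section.

\begin{theorem}[Convergence in Turn-Taking Games]\label{thm:main}
Fix the states, actions, transitions and discount factor of a turn-taking game satisfying Assumption~\ref{ass:alg}. For almost every reward matrix $r$, the following hold.
\begin{enumerate}
\item For every run, with any initial value and any tie-breaking, there is a sequence $(z_n)$ of some period $p$ such that $\|V_n-z_n\|=O(\gamma^n)$.
\item For all large $n$, the policies $(\pi_n,\dots,\pi_{n+p-1})$ of this run form an exact cyclic equilibrium. In particular, the game has a pure cyclic equilibrium.
\item Only finitely many periodic sequences $(z_n)$ arise in this way.
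\end{enumerate}
\end{theorem}

\begin{proof}
Take $r$ as in Lemma~\ref{lem:near} and a run $(V_n,\pi_n)_{n\ge0}$. Extend its policies arbitrarily to a two-sided sequence $\bar\omega$. By contraction, $V_n-M_n(\bar\omega)r\to0$. Let $\Lambda$ be the set of limit points of $\sigma^n\bar\omega$ as $n\to\infty$. It is nonempty, compact and shift-invariant. If $\sigma^{m_j}\bar\omega\to\omega$ with $m_j\to\infty$, then
\begin{equation}\label{eq:limit}
V_{m_j+k}\to M_k(\omega)r\qquad\text{for every }k\in\Z.
\end{equation}
Greediness is a closed condition, so $\Lambda\subseteq\Omega_r$. Choose an ergodic measure on $\Lambda$. By Lemma~\ref{lem:near}, there is a recurrent $\omega\in\Lambda$ that satisfies \eqref{eq:near} for large $n$. Let $z_n$ and $n_1$ be as in Lemma~\ref{lem:stable}, and let $O$ be the open ball of radius $\lambda^{n_1}$ about $z_{n_1}$.

\emph{Claim 1. The sequence $(z_n)$ is periodic.} By recurrence there are $k_j\to\infty$ such that $z_{n+k_j}\to z_n$ for every $n$. So $z_{n_1+p}\in O$ for some $p\ge1$. The sequence $(z_{n+p})_{n\ge n_1}$ is a run, and Lemma~\ref{lem:stable} gives $z_{n+p}-z_n\to0$. For each fixed $n$,
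\[
z_{n+p}-z_n=\lim_j\,(z_{n+k_j+p}-z_{n+k_j})=0.
\]

\emph{Claim 2. Statements 1 and 2 hold.} By \eqref{eq:limit}, our run visits $O$. By Lemma~\ref{lem:stable}, after shifting the index of $(z_n)$, we have $V_n-z_n\to0$. There are finitely many pairs $(n\bmod p,\ \pi_n)$, so from some index on, each pair that occurs does so infinitely often. Pass to the limit along its occurrences. This shows that, for all large $n$, the policy $\pi_n$ is greedy for $z_n$ and $F_{\pi_n}(z_n)=z_{n+1}$. That is statement 2. It also gives $\|V_{n+1}-z_{n+1}\|\le\gamma\|V_n-z_n\|$ for large $n$, and hence statement 1.

\emph{Claim 3. Statement 3 holds.} Every run eventually enters the ball $\mathcal B=\{V:\|V\|\le HR+1\}$. The runs starting in $\mathcal B$ form a compact subset of $\mathcal B\times\mathcal D^{\mathbb N}$, on which each $V_n$ is continuous. We have shown that each of them visits an open ball from which all runs converge to one cycle, up to a shift. Visiting that ball is an open condition on runs. A finite subcover completes the proof.
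\end{proof}

\begin{remark}[Selection rules]\label{rem:mixed}
With the usual initialization $V_0=0$ and an independent $r$, the values do not depend on the selection rule, even if it randomizes. Indeed, by induction $V_n=Mr$ for a matrix $M$ with entries in $\K$. A tie for the mover then forces $D_c(M)=0$, so the tied actions give every player the same value.
\end{remark}

\begin{remark}[Small discount factors]\label{rem:small}
For $\gamma<1/2$, Assumption~\ref{ass:alg} can be dropped. Here $\|D_c(M_n)\|\ge2-2\gamma H>0$. For small $\delta$, large $n$ and $T=\lceil\delta n\rceil$, the first alternative of \eqref{eq:gap} therefore always holds. The remaining arguments use only that the field generated by the entries of $\gamma P$ is countable.
\end{remark}

\subsection{Exceptional Rewards}

The null set in Theorem~\ref{thm:main} cannot be removed. To see this, we embed a classical contracted rotation in a game; see \citet{Laurent2018} for these maps and for the series used below.

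\begin{proposition}\label{prop:except}
For every $\gamma\in(0,1)$, there is a two-player turn-taking game with transition probabilities in $\{0,\frac12,1\}$ that has a run converging to no cycle.
\end{proposition}

\begin{proof}
Let $\kappa\doteq\gamma^3/2$, fix an irrational $\psi\in(0,1)$, and define
\[
\chi(y)\doteq\frac1{1-\kappa}+(1-\kappa)\sum_{k\ge1}\kappa^{k-1}\lfloor y-k\psi\rfloor,\qquad y\in[0,1).
\]
This function is nondecreasing. With $\{\cdot\}$ denoting the fractional part, substitution gives
\[
\chi(\{y+\psi\})=\kappa\chi(y)+\mathbf 1[y<1-\psi].
\]
Put $\tau\doteq\chi(1-\psi)$.

The states are $s,s',m_0,m_1,m_2$ and an absorbing state $o$. From $m_0$, play moves to $m_1$ or $s'$ with equal probabilities. From $m_1$ it moves to $m_2$, and from $m_2$ to $m_0$. At $s'$, player 2 stops or passes to $s$. At $s$, player 1 stops or passes to $m_0$. Stopping leads to $o$. The rewards are $(\gamma\tau,1)$ for stopping at $s$, $(0,-1)$ for passing at $s$, $(2/\gamma-\gamma^2\tau,0)$ for passing at $s'$, and zero elsewhere.

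Write $x_n\doteq V^1_n(m_0)$. Start with $x_0=\chi(0)$ and all other values zero. At step $n$, stopping at $s$ is greedy if $x_n\le\tau$, and passing is greedy if $x_n\ge\tau$. Let $a_n\in\{0,1\}$ indicate stopping. The values of player 2 never exceed $1$, so $V^2_{n+1}(s)$ is positive if $a_n=1$ and negative otherwise. Hence player 2 passes at step $n+1$ exactly when $a_n=1$. This gives $V^1_{n+2}(s')=2a_n/\gamma$, and so $x_{n+3}=\kappa x_n+a_n$.

There is thus a run with $x_{3n}=\chi(\{n\psi\})$ and $a_{3n}=\mathbf 1[\{n\psi\}<1-\psi]$. If it converged to a cycle, the sequence $a_{3n}=x_{3n+3}-\kappa x_{3n}$ would be eventually periodic. Its mean is the irrational number $1-\psi$, so this is impossible.
\end{proof}

\subsection{Chapter Summary}

Three ingredients gave Theorem~\ref{thm:main}. The adjustment functions identified the ties that affect no player, and these are the only ties that persist. The consistent tie-break reduced long sweeps to a small family that does not depend on the rewards. The scale gap turned the resulting estimate into stability. All three rely on each step of VI being one of finitely many affine contractions. The next section shows what happens when this structure is lost.

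\section{A Counterexample: Quitting Games with Simultaneous Moves}\label{sec:example}

In a mixed equilibrium, a player's payoffs determine how the opponent randomizes. A small change in a continuation value can therefore be magnified. We use this effect to make VI expanding.

\subsection{Problem Formulation}

There are two players and two states. At $s_1$, each player continues ($0$) or quits ($1$). At $s_2$, nobody has a choice. Let $p_{ab}$ and $p_*$ be the probabilities of moving to $s_1$ from $(s_1,ab)$ and from $s_2$, respectively.

Fix $\gamma\in(0,1)$, put $K\doteq1/\gamma+1/2$, and let $w$ be a large constant. Our \emph{base game} has $p_{00}=1$ and $p_{01}=p_{10}=p_{11}=p_*=0$. Its rewards are zero at $s_2$. At $s_1$ they are as follows, with player 1 choosing the row:
\[
\begin{array}{c|cc}
 &0&1\\ \hline
0&(-1,\ 1)&(-1+w+Kw/\gamma,\ 0)\\
1&(-1,\ 0)&(-1+Kw/\gamma,\ 1)
\end{array}
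\]
We consider all games whose transitions and rewards are close to these. Put
\[
x_n\doteq V^1_n(s_1)-V^1_n(s_2),\qquad y_n\doteq V^2_n(s_1)-V^2_n(s_2).
\]
Subtracting $V_{n+1}(s_2)$ from the stage payoffs at $s_1$ does not change the equilibria. It leaves the payoffs $A_{ab}(x_n)$ and $B_{ab}(y_n)$, where
\begin{equation}\label{eq:AB}
\begin{aligned}
A_{ab}(x)&\doteq r^1(s_1,ab)-r^1(s_2)+\gamma(p_{ab}-p_*)x,\\
B_{ab}(y)&\doteq r^2(s_1,ab)-r^2(s_2)+\gamma(p_{ab}-p_*)y.
\end{aligned}
\end{equation}
The pair $(x_{n+1},y_{n+1})$ is the payoff of the selected equilibrium of this bimatrix game.

\subsection{Reduction to an Interval Map}

Write $u\doteq A_{10}-A_{00}$, $v\doteq A_{01}-A_{11}$, $u'\doteq B_{00}-B_{01}$ and $v'\doteq B_{11}-B_{10}$.

\begin{lemma}\label{lem:CE}
Suppose that $v,u',v'>0$. Every correlated equilibrium gives player 1 the payoff
\begin{equation}\label{eq:f}
f\doteq\begin{cases}A_{00},&u\le0,\\[2pt] \dfrac{vA_{10}+uA_{11}}{u+v},&u\ge0.\end{cases}
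\end{equation}
If $u\ne0$, the correlated equilibrium is unique.
\end{lemma}

\begin{proof}
The incentive constraints on a distribution $\mu$ are
\[
v\mu_{01}\ge u\mu_{00},\qquad u\mu_{10}\ge v\mu_{11},\qquad u'\mu_{00}\ge v'\mu_{10},\qquad v'\mu_{11}\ge u'\mu_{01}.
\]
If $u\le0$, the second gives $\mu_{11}=0$, and then the fourth gives $\mu_{01}=0$. If $u<0$, the second also gives $\mu_{10}=0$. If $u=0$, then $A_{10}=A_{00}$. In both cases the payoff is $A_{00}$.

If $u>0$, the constraints give
\[
\mu_{00}\le\frac vu\mu_{01}\le\frac{vv'}{uu'}\mu_{11}\le\frac{v'}{u'}\mu_{10}\le\mu_{00}.
\]
So all of them are tight, and they determine $\mu$. The two columns have probabilities in the ratio $v:u$. Since the first constraint is tight, player 1 earns the same as by always quitting. This is \eqref{eq:f}.
\end{proof}

Formula \eqref{eq:f} depends only on $x$, so it defines a function $f(x)$. Let
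\[
I_1\doteq\Big[-1-\frac1{8K},\ K-\frac34\Big],\qquad I_2\doteq\Big[-\frac12,\ 2H\Big].
\]
Both intervals contain $0$ in their interior.

\begin{lemma}\label{lem:map}
For $w$ large enough, all games sufficiently close to the base game have the following properties.
\begin{enumerate}
\item On $I_1\times I_2$ we have $v,u',v'>0$. Moreover, $B_{ab}(I_2)\subseteq I_2$ for all $a,b$.
\item The function $u$ is decreasing and has a zero $x_*$ inside $I_1$. The map $f$ is continuous on $I_1$, and $f(I_1)\subseteq I_1$.
\item If $x\in I_1$ and $x\ge x_*$, then $f(x)<x_*$.
\item There are $m_1>1$ and $m_2>0$ with $m_1m_2>1$ such that, on $I_1$, we have $f'\le-m_1$ to the left of $x_*$ and $f'\ge m_2$ to the right.
\end{enumerate}
In particular, every run from $V_0=0$ satisfies $x_{n+1}=f(x_n)$ for all $n$.
\end{lemma}

\begin{proof}
In the base game, $v=w$, $v'=1$, and $u'=1+\gamma y>\frac12$ on $I_2$. All $B_{ab}$ map $I_2$ into $[0,2H-1]$. Also $u=-\gamma x$, so $x_*=0$ and
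\[
f(x)=-1+\gamma x\quad(x\ge0),\qquad f(x)=-1-\frac{Kwx}{w-\gamma x}\quad(x\le0).
\]
As $w\to\infty$, the second expression tends to $-1-Kx$ in $C^1(I_1)$. The limiting map sends $I_1$ into $[-1,K-\frac78]$, which lies in the interior of $I_1$. It sends $[0,K-\frac34]$ onto $[-1,-\frac\gamma4]$. Its slopes are $-K$ and $\gamma$, with $K>1$ and $K\gamma=1+\frac\gamma2>1$.

All required inequalities thus hold with a margin for a fixed large $w$. The point $x_*$ depends continuously on the game, and so do both expressions in \eqref{eq:f}, as elements of $C^1(I_1)$. The two expressions agree at $x_*$. Hence the properties persist for nearby games. The last assertion follows by induction from Lemma~\ref{lem:CE}, since $y_{n+1}$ is an average of the $B_{ab}(y_n)$.
\end{proof}

\subsection{Non-convergence}

\begin{lemma}\label{lem:count}
Let $f$ be as in Lemma~\ref{lem:map}. For all but countably many $x\in I_1$, the orbit of $x$ avoids $x_*$, and there is no $p\ge1$ with $f^{n+p}(x)-f^n(x)\to0$.
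\end{lemma}

\begin{proof}
Each point has at most two preimages, so only countably many orbits meet any given countable set. This deals with $x_*$.

Fix $p$, and put $g\doteq f^{2p}$ and $m\doteq\min\{m_1^2,m_1m_2\}>1$. By property 3, an orbit never uses the right branch twice in a row. By property 4, $I_1$ is therefore a finite union of closed intervals on each of which
\[
|g(x)-g(x')|\ge m|x-x'|.
\]
Each of these intervals contains at most one fixed point of $g$.

Suppose that $f^{n+p}(x)-f^n(x)\to0$, and put $\xi_k\doteq g^k(x)$. Then $\xi_{k+1}-\xi_k\to0$, so every limit point of $(\xi_k)$ is fixed by $g$. There are finitely many fixed points and the steps tend to zero, so $\xi_k$ converges to one of them, say $\bar\xi$. For large $k$, the points $\xi_k$ and $\bar\xi$ lie in a common interval of the decomposition. Then $|\xi_{k+1}-\bar\xi|\ge m|\xi_k-\bar\xi|$, which forces $\xi_k=\bar\xi$ for large $k$. Thus the orbit of $x$ meets the countable set of periodic points of $f$.
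\end{proof}

\begin{theorem}[Non-convergence under Simultaneous Moves]\label{thm:chaos}
For every $\gamma\in(0,1)$, there are a neighbourhood $\mathcal P$ of the deterministic base transitions and an open ball $\mathcal R$ of rewards with the following property. For every $P\in\mathcal P$ and almost every $r\in\mathcal R$, there is exactly one run from $V_0=0$, and it satisfies
\[
\limsup_{n\to\infty}\|V_{n+p}-V_n\|>0\qquad\text{for every }p\ge1.
\]
In particular, this run converges to no cycle.
\end{theorem}

\begin{proof}
Choose $\mathcal P$ and $\mathcal R$ so that Lemma~\ref{lem:map} applies, and fix $P\in\mathcal P$. Let $\zeta$ be the reward matrix with $\zeta^2=0$ and
\[
\zeta^1(s_1,ab)=\gamma p_{ab}-1,\qquad\zeta^1(s_2)=\gamma p_*.
\]
We have $\|\zeta\|\ge1-\gamma$. After shrinking $\mathcal R$, uniformly in $P$, we may therefore assume that $t\in I_1$ whenever $r$ and $r+t\zeta$ both lie in $\mathcal R$.

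By \eqref{eq:AB}, replacing $r$ with $r+t\zeta$ replaces $A_{ab}(x)$ with $A_{ab}(x+t)-t$. By \eqref{eq:f} and induction, the sequence $x_n$ of the new game is $f_r^n(t)-t$, where $f_r$ is the map of the game $r$.

Call $r\in\mathcal R$ bad if its sequence $x_n$ meets $x_*$, or if $x_{n+p}-x_n\to0$ for some $p\ge1$. Each $x_n$ and $x_*$ is continuous in $r$, so the bad rewards form a Borel set. By Lemma~\ref{lem:count}, every line parallel to $\zeta$ meets this set in countably many points. By Fubini's theorem it is a null set.

For every other $r\in\mathcal R$, Lemma~\ref{lem:CE} gives a unique equilibrium at each stage, so the run is unique. Finally, $|x_{n+p}-x_n|\le2\|V_{n+p}-V_n\|$, and the left side does not tend to zero.
\end{proof}

\subsection{Chapter Summary}

One $2\times2$ stage game and one absorbing state are enough to defeat convergence to a cycle. No selection rule can help, because each stage has a single correlated equilibrium, which is then also its single Nash equilibrium. Unlike the exception in Proposition~\ref{prop:except}, this one survives a small random perturbation of the rewards.

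\section{Conclusions and Future Works}\label{sec:concl}

We have studied whether value iteration reaches a cyclic equilibrium in almost every Markov game, as the experiments of \citet{Zinkevich2005} suggest. Using a fixed-order tie-break and adjustment functions that resemble those of \citet{Lesmana2021}, we proved that it does for turn-taking games with algebraic discount factor and transition probabilities. For simultaneous moves, we proved that it fails on a set of positive measure at every discount factor.

Two questions remain. Theorem~\ref{thm:main} does not cover transcendental entries of $\gamma P$ when $\gamma\ge1/2$, and only Lemma~\ref{lem:gap} would need a replacement there. The proof also gives no bound on the period, or on the number of iterations before the policies form an exact equilibrium. Such bounds for randomly perturbed rewards would tell us when cyclic equilibria can be computed efficiently by value iteration.

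\end{document}
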